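# Covariance of extreme eigenvalues over overlapping windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the temporal dependence of the largest and the smallest eigenvalue of a sliding-window sample covariance matrix. The observations are linear images of vectors whose coordinates are i.i.d. with all moments finite. The dimension is comparable to the window length $w$, and the population covariance is well conditioned with a regular spectral edge. For every lag of at least $w^{2/3+\epsilon}$ we give an explicit formula for the covariance of the two scan statistics. Its relative error tends to zero whenever the shared fraction of the window stays bounded away from zero. The formula consists of a universal inverse-square term, a term due to the population spectrum, and a kurtosis term. In the same range of lags we find the mean squared overlap of the extreme eigenvectors, which decays as the inverse cube of the lag.

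## I. Introduction

Many monitoring tasks, from sensor arrays to the tracking of swarms, require deciding online whether a low-rank structure has appeared in a covariance matrix. A simple detector follows the largest or the smallest sample eigenvalue over a sliding window. Random matrix theory describes a single value of this statistic well, but successive values are computed from partly the same samples. Xie and Xie [1] raised the open question of how the largest eigenvalues of two such matrices are correlated. They proposed an approximate upper bound that is linear in the lag, which is also used in [2].

Exact answers to related questions are known for complex Gaussian models. The covariance of the Airy process decays as the inverse square of time [3], [4]. For the real analogue, the simulations in [5] left the rate undecided. Bornemann [6] computed the correlation between the two edges of one GUE matrix, and observed numerically that its constant depends on the entry distribution.

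For Wigner matrices with general entries, [8] locates the amount of resampling that decorrelates the top eigenvector. For minors of an $N\times N$ Wigner matrix whose sizes differ by $k$, with $N^{2/3+\epsilon}\le k\le N^{1-\epsilon}$, [7] proves asymptotic independence of the top eigenvalues. It also bounds the squared eigenvector overlap by essentially $N^{2/3}/k$. Neither work identifies the dependence that remains. The closest result in spirit is that of Landon and Xian [9]: the edge of Dyson Brownian motion remembers its Wigner initial condition through a linear statistic. There the added noise is Gaussian and rotation invariant. For overlapping sample covariance matrices, [10] treats linear statistics and [11] computes eigenvector overlaps from two-resolvent formulas.

In this paper we compute the covariance asked for in [1], in proportional dimension and at all lags $\delta\ge w^{2/3+\epsilon}$. The data need be neither Gaussian nor white. When the windows share a fixed fraction of their samples, the covariance has order $w^{-2}$, whereas the squared fluctuation scale is $w^{-4/3}$. It is therefore invisible to limit theorems in distribution. It also turns out to be non-universal.

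The proof has two ingredients. The first is a sharp form of the barrier method of [12], which was applied to sample covariance matrices in [13], [14]. We move the barrier along a characteristic, as is done for Dyson Brownian motion in [15]. The second is the classical observation that a bound on a perturbed extreme eigenvalue controls the eigenvector. Together they give an equidistribution estimate for the extreme eigenvector, of the kind proved for Wigner matrices in [16], but with test matrices that may depend on the shared samples.

Section II describes the model and the procedures. Section III states the results and the lemmas behind them. Section IV works out examples. All proofs follow the references.

## II. Setup and detection procedures

We observe $x_i=\Sigma^{1/2}\xi_i\in\mathbb R^p$ with no change-point. The coordinates of all the $\xi_i$ are i.i.d. from a fixed law with mean 0, variance 1, fourth cumulant $\kappa$ and finite moments of every order. For a fixed $c>0$ we assume
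$$c\le p/w\le 1/c,\qquad cI\le\Sigma\le I/c. \tag{1}$$
The sample covariance matrix at time $t$ is $\widehat\Sigma_t=w^{-1}\sum_{i=t-w+1}^t x_ix_i^\intercal$. Write $\langle A\rangle=w^{-1}\operatorname{tr}A$. The spectral edges are described by the solutions $\omega$ of
$$\langle M^2\rangle=1,\qquad M=\omega\Sigma(I-\omega\Sigma)^{-1}. \tag{2}$$

### A. Largest eigenvalue procedure

This procedure stops when $Z_t=\lambda_{\max}(\widehat\Sigma_t)$ rises above a threshold. Take the unique solution of (2) in $(0,1/\lambda_{\max}(\Sigma))$. We call the edge *regular* if
$$\omega\lambda_{\max}(\Sigma)\le 1-c.$$
This excludes population spikes at or above the threshold for producing an outlier.

### B. Smallest eigenvalue procedure

This procedure stops when $Z_t=\lambda_{\min}(\widehat\Sigma_t)$ falls below a threshold. For $p<w$, take the unique solution of (2) in $(1/\lambda_{\min}(\Sigma),\infty)$. We call the edge *regular* if
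$$p/w\le 1-c,\qquad \omega\lambda_{\min}(\Sigma)\ge 1+c.$$

We treat both procedures together and always assume that the edge in use is regular. In $\pm$, the upper sign refers to the largest eigenvalue. Put $J=M+M^2$ and
$$g=1+\langle M\rangle=\langle J\rangle,\quad \mu=g/\omega,\quad \alpha=\langle J^2\rangle,\quad \beta=\langle MJ\rangle,\quad \chi=\frac1w\sum_{a=1}^pJ_{aa}^2 .$$
Our assumptions imply that $\omega$ and the eigenvalues of $\pm M$ and $J$ lie between positive constants. Hence so do $g$, $\mu$, $\alpha$ and $\pm\beta$.

### C. Window size and lag

Two windows at lag $\delta\le w$ share $w-\delta$ samples. The overlap ratio and the scaled lag are
$$\rho=1-\delta/w,\qquad \ell=\delta/w^{2/3}.$$
All asymptotic statements refer to $w\to\infty$.

## III. Theoretical analysis

### A. Background on extreme eigenvalues

An event holds with high probability (w.h.p.) if it fails with probability $O(w^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le w^{\epsilon}Y$ w.h.p. for every $\epsilon>0$. The Frobenius norm is $\|\cdot\|_F$. Let $S=\widehat\Sigma_w$ and $Z=Z_w$.

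The variable $\zeta_t=w^{2/3}(Z_t-\mu)$, divided by $\pm|\beta|^{1/3}/\omega$, is asymptotically Tracy–Widom [17]–[19]. Our proofs do not use this limit. They use the following three facts.

**(F1)** For deterministic symmetric $A$ and $q\ge2$, we have $\|\xi_1^\intercal A\xi_1-\operatorname{tr}A\|_{L^q}\le C_q\|A\|_F$ [20, Lemma B.26]. The variance is $2\operatorname{tr}A^2+\kappa\sum_aA_{aa}^2$.

**(F2)** $Z-\mu\prec w^{-2/3}$.

**(F3)** Let each of $v,v'$ be a bounded deterministic vector or one of the vectors $x_i/\sqrt w$, $i\le w$. There is $c_1>0$ such that, for each $\epsilon>0$, we have $v^\intercal(z-S)^{-1}v'\prec1$ simultaneously for $|\operatorname{Re}z-\mu|\le c_1$ and $w^{-1+\epsilon}\le\operatorname{Im}z\le1$.

Facts (F2) and (F3) are special cases of rigidity and the anisotropic local law at a regular edge, due to Knowles and Yin [17, Section 3]. Their definition of regularity also asks for separation from other edges. This holds here because $\omega\mapsto(1+\langle M\rangle)/\omega$ is analytic and bounded on a fixed disc around the critical point (2), where its second derivative $2\beta/\omega^3$ is bounded away from zero.

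### B. Covariance of the scan statistics

Define
$$V(\rho)=\frac1{\omega^2}\left[\frac{2\beta^2\rho}{(1-\rho)^2}+\frac{2(\alpha-\beta^2)\rho}{1-\rho}+\kappa\chi\rho\right]. \tag{3}$$

**Theorem 1 (Covariance over overlapping windows).** *In the setting of Section II, fix $\epsilon,\epsilon'>0$. The following hold uniformly for $w^{2/3+\epsilon}\le\delta\le w$.*

*(a) The scan statistics satisfy*
$$\operatorname{Cov}(Z_t,Z_{t+\delta})=\frac{V(\rho)}{w^2}+O\!\left(w^{\epsilon'}\delta^{-2}\ell^{-1/2}\right).$$

*(b) If $f_1,f_2$ are fixed $C^4$ functions with bounded derivatives of orders one to four, then*
$$\operatorname{Cov}\big(f_1(\zeta_t),f_2(\zeta_{t+\delta})\big)=\mathbb Ef_1'(\zeta_t)\,\mathbb Ef_2'(\zeta_t)\,\frac{V(\rho)}{w^{2/3}}+O\!\left(w^{\epsilon'}\ell^{-5/2}\right).$$

*(c) If also $\rho\ge\epsilon$, the best predictor of $Z_{t+\delta}$ from the past is asymptotically Gaussian:*
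$$\frac{w}{\sqrt{V(\rho)}}\Big(\mathbb E[Z_{t+\delta}\mid x_i,\ i\le t]-\mathbb EZ\Big)\Rightarrow\mathcal N(0,1).$$

*Remark:* Since $\kappa\ge-2$ and $\chi\le\alpha$, we have $V(\rho)/w^2\ge2\beta^2\rho^2/(\omega\delta)^2$. So the relative error in (a) vanishes when $\rho$ is bounded below. The exponent $2/3$ cannot be lowered: at $\delta=w^{2/3-\epsilon}$ the main term would exceed the variance of $Z$, by (F2). The theorem does not cover lags of order $w^{2/3}$ or less, and (b) does not cover indicator functions.

*Remark:* For $\delta=o(w)$ the first term of (3) dominates. In Tracy–Widom units the covariance is then asymptotic to $2(\delta_*/\delta)^2$, with $\delta_*=(|\beta|w)^{2/3}$. By the Cauchy–Schwarz inequality, $\alpha-\beta^2\ge0$, with equality exactly when $\Sigma$ is a multiple of $I$. The third term depends on the eigenvectors of $\Sigma$ as well as on the kurtosis.

### C. Overlap of the extreme eigenvectors

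Let $u_t$ be a unit eigenvector for $Z_t$, chosen as a measurable function of $\widehat\Sigma_t$. Put $v_t=\Sigma^{1/2}u_t/|\Sigma^{1/2}u_t|$. Then $v_t^\intercal v_{t+\delta}$ is the correlation between the projections of a fresh sample on $u_t$ and on $u_{t+\delta}$. For $\Sigma=I$ it equals $u_t^\intercal u_{t+\delta}$.

**Theorem 2 (Eigenvector overlap).** *Under the assumptions of Theorem 1, uniformly for $w^{2/3+\epsilon}\le\delta\le w$,*
$$\mathbb E(v_t^\intercal v_{t+\delta})^2=\ell^{-3}\left[2\beta^2\rho+(\langle M^4\rangle-\rho)(1-\rho)+O\!\left(w^{\epsilon'}\ell^{-1/2}\right)\right].$$

Since $\langle M^4\rangle\ge\langle M^3\rangle^2=(\beta-1)^2$, the main term in the bracket is at least $(\beta-1+\rho)^2$. This is bounded away from zero at both edges.

### D. Conditioning on the shared samples

We reveal the samples of one window in order. Put
$$y_i=\xi_i/\sqrt w,\qquad W_j=\sum_{i\le j}y_iy_i^\intercal,\qquad \mathcal F_j=\sigma(\xi_1,\dots,\xi_j).$$
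A scalar added to a matrix stands for a multiple of $I$.

**Lemma 1 (Moving barrier).** *Fix $C_0,\epsilon_0>0$ and let $d=w^{-1/3+\epsilon_0}$. Let $M_0$ be a deterministic symmetric matrix, positive or negative definite, with*
$$g_0:=1+\langle M_0\rangle>0,\qquad s_0:=1/\langle M_0^2\rangle\in[d,C_0],\qquad\langle M_0^4\rangle\le C_0s_0^{-5}.$$
*Put $s_j=s_0-j/w$ and $K_j=ws_j^3$. Then w.h.p., for all $j$ with $s_j\ge d$, the matrix*
$$R_j=\big(M_0^{-1}+j/w-W_j/g_0\big)^{-1}$$
*exists and is definite with the sign of $M_0$. Moreover, for $k=1,2,3,4$,*
$$\langle R_j^k\rangle-\bar\phi_k(s_j)\prec s_j^{3-2k}K_j^{(k-5)/4},$$
*where*
$$\bar\phi_1=\langle M_0\rangle,\quad\bar\phi_2=\frac1s,\quad\bar\phi_3=\frac{\beta_0-s}{s^3},\quad\bar\phi_4=\frac{2\beta_0^2+\beta_1s+s^2}{s^5},$$
*and $\beta_0,\beta_1$ are determined by $\bar\phi_k(s_0)=\langle M_0^k\rangle$. All estimates are uniform in $M_0$.*

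Except in the proof of Lemma 1, $R_j$ refers to the choice $M_0=M$. Then $s_j=1-j/w$, $\beta_0=\beta$ and $\beta_1=\langle M^4\rangle-2\beta^2-1$. Put $J_j=R_j+s_jR_j^2$, so that $J_0=J$. The next two lemmas hold uniformly for $s_j\ge w^{-1/3+\epsilon}$.

**Lemma 2 (Norm and diagonal).** *W.h.p. $\|R_j\|\le Cs_j^{-2}$. The diagonal of $J_j-J$, as a vector in $\mathbb R^p$, satisfies $|\operatorname{diag}(J_j-J)|\prec s_j^{-3}$.*

**Lemma 3 (Conditional equidistribution).** *Let $P\ge0$ be any random matrix with $\operatorname{tr}P=1$ and $\operatorname{tr}(PS)-\mu\prec w^{-2/3}$. Put $\tilde P=\Sigma^{1/2}P\Sigma^{1/2}$. For every symmetric $\mathcal F_j$-measurable $B$,*
$$\operatorname{tr}(\tilde PB)-s_j\langle R_j^2B\rangle\operatorname{tr}\tilde P\prec K_j^{-2/3}\|B\|_F .$$

Lemma 3 is the central estimate. The matrix $s_jR_j^2/w$ has Frobenius norm of order $K_j^{-1/2}$, which is larger than the error. The lemma therefore identifies the gradient of $\mathbb E[Z\mid\mathcal F_j]$ to leading order.

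## IV. Examples

Take $\Sigma=I$, as in the null hypothesis of [1]. Then $M=\pm\sqrt{w/p}\,I$ and $\mu=(1\pm\sqrt{p/w})^2$. For $\delta\ge w^{2/3+\epsilon}$ and $\rho$ bounded below, Theorem 1 becomes
$$\operatorname{Cov}(Z_t,Z_{t+\delta})\sim\frac{\mu^2}{wp}\left[\frac{2\rho}{(1-\rho)^2}+\kappa\rho\right]. \tag{4}$$
Table I evaluates the bracket for three laws that have the same Tracy–Widom limit.

**Table I.** The bracket in (4).

| Coordinates | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|
| Random signs ($\kappa=-2$) | 0.047 | 3.0 | 178.2 |
| Gaussian ($\kappa=0$) | 0.247 | 4.0 | 180.0 |
| Laplace ($\kappa=3$) | 0.547 | 5.5 | 182.7 |

For random signs the term linear in $\rho$ cancels. This agrees with an exact symmetry: flipping coordinates shows that $\mathbb E[Z\mid x_1]$ is constant.

For the eigenvectors, Theorem 2 gives
$$\mathbb E(u_t^\intercal u_{t+\delta})^2\sim\frac{2\mu\rho+(1-\rho p/w)(1-\rho)}{p\,(1-\rho)^3}.$$
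At $\rho=0$ this is $1/p$, the value for independent uniform directions.

## Proofs

We drop the index $j$ from $s_j,K_j,R_j$ when it is clear, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Bounds of the form $\prec$ pass to expectations and conditional expectations of variables whose moments are polynomially bounded in $w$. We use this without further comment.

### Proof of Lemma 1

Write $\phi_k=\langle R^k\rangle$, and let $\Lambda_k=s^{3-2k}K^{(k-5)/4}$ be the claimed error. Substitution shows that $-d\bar\phi_k/ds=\Pi_k(\bar\phi)$, where
$$\Pi_1=(\phi_1-\bar\phi_1)\phi_2,\qquad \Pi_2=\phi_2^2,\qquad\Pi_3=3\phi_2\phi_3+\phi_2^3,$$
$$\Pi_4=4\phi_2\phi_4+2\phi_3^2+4\phi_2^2\phi_3+\phi_2^4.$$
The hypotheses and Cauchy–Schwarz give $|\beta_0|\le C$ and $|\beta_1|\le C/s_0$. Hence $|\bar\phi_k|\le Cs^{3-2k}$ for $k=2,3,4$.

Call $j$ *good* if $R_j$ exists, has the sign of $M_0$, and satisfies $|\phi_k-\bar\phi_k|\le K^{1/8}\Lambda_k$ for $k\le4$. The index $0$ is good. At a good index,
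$$\|R\|\le(w\phi_4)^{1/4}\le Cs^{-2}K^{1/4},\qquad |\phi_l|\le Cs^{3-2l}K^{(l-4)_+/4}\quad(l\ge2). \tag{5}$$

*Step 1: one update.* Let $j$ be good and $y=y_{j+1}$. Put
$$\tilde R=(R^{-1}+1/w)^{-1},\qquad\tilde\phi_l=\langle\tilde R^l\rangle,\qquad q_l=y^\intercal\tilde R^ly,\qquad\mathring q_l=q_l-\tilde\phi_l.$$
Since $\|R\|/w\le CsK^{-3/4}$, the matrix $\tilde R$ has the sign of $R$, and $\tilde\phi_l=\phi_l+O(|\phi_{l+1}|/w)$. By (5), $|\phi_{k+2}|/w\le C\Lambda_k/s$. Hence
$$\operatorname{tr}\tilde R^k-\operatorname{tr}R^k=-k\tilde\phi_{k+1}+O(\Lambda_k/s). \tag{6}$$
By (F1) and (5), conditionally on $\mathcal F_j$,
$$\|\mathring q_1\|_{L^q}\le C_qsK^{-1/2},\qquad\|\mathring q_l\|_{L^q}\le C_qs^{3-2l}K^{(l-4)/4}\quad(2\le l\le5). \tag{7}$$
The Sherman–Morrison formula gives
$$R_{j+1}=\tilde R+\gamma\tilde Ryy^\intercal\tilde R,\qquad\gamma=\frac1{g_0-q_1}=1+(\phi_1-\bar\phi_1)+\mathring q_1+O_\prec(s^2/K). \tag{8}$$
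In particular $\gamma>0$ w.h.p., which preserves positive definiteness. Negative definiteness is preserved because $R_{j+1}^{-1}=\tilde R^{-1}-yy^\intercal/g_0$.

Expanding powers in (8), we get $\operatorname{tr}R_{j+1}-\operatorname{tr}\tilde R=\gamma q_2$ and
$$\operatorname{tr}R_{j+1}^k-\operatorname{tr}\tilde R^k=k\gamma q_{k+1}+\Pi_k(\gamma q_2,\dots,\gamma q_k),\qquad k=2,3,4.$$
By (5), (7) and (8), for $1\le k\le4$,
$$\gamma q_{k+1}-\tilde\phi_{k+1}=\mathring q_{k+1}+\mathring q_1\tilde\phi_{k+1}+(\phi_1-\bar\phi_1)\phi_{k+1}+O_\prec(\Lambda_k/s).$$
The third term on the right equals $\Pi_1$ for $k=1$. For $k\ge2$ it is $O(\Lambda_k/s)$, because $|\phi_1-\bar\phi_1|\le sK^{-7/8}$.

Next consider $\Pi_k$ for $k\ge2$. Each of its monomials is $O(s^{2-2k})$ when the $l$-th variable has size $s^{3-2l}$. Relative to these sizes:

- $\mathring q_2,\mathring q_3,\mathring q_4$ are at most of orders $K^{-1/2},K^{-1/4},1$;
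- $\tilde\phi_l-\phi_l$ is $O(K^{-3/4})$;
- $\gamma=1+\mathring q_1+O_\prec(K^{-7/8})$, with $\mathring q_1\prec K^{-1/2}$.

Terms with two or more centred factors thus have relative size at most $K^{-1},K^{-3/4},K^{-1/2}$ for $k=2,3,4$. All these errors are within $\Lambda_k/s=s^{2-2k}K^{(k-5)/4}$. Together with (6) this yields
$$w\big(\langle R_{j+1}^k\rangle-\phi_k\big)=\Pi_k(\phi)+\mathfrak m_{k,j}+O_\prec(\Lambda_k/s). \tag{9}$$
Here $\mathfrak m_{k,j}$ is a linear combination of the $\mathring q_l$ with $\mathcal F_j$-measurable coefficients. It has conditional mean zero, and its conditional $L^q$ norm is at most $C_qs^{1-2k}K^{(k-3)/4}=C_q\Lambda_k\sqrt{w/s}$.

*Step 2: summation.* At a good index,
$$\Pi_k(\phi)-\Pi_k(\bar\phi)=\frac ks(\phi_k-\bar\phi_k)+O(\Lambda_k/s).$$
Indeed, each remaining term contains either an error $\phi_l-\bar\phi_l$ with $2\le l<k$, or the product of the errors of orders $2$ and $k$. Both have relative size at most $K^{(k-5)/4}$.

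Also $w(\bar\phi_k(s_{j+1})-\bar\phi_k(s_j))=\Pi_k(\bar\phi)+O(\Lambda_k/s)$, and $s_{j+1}^k(1+k/(ws))=s^k(1+O((ws)^{-2}))$. So $E_k(j)=s_j^k(\langle R_j^k\rangle-\bar\phi_k(s_j))$ satisfies
$$E_k(j+1)-E_k(j)=\frac{s_{j+1}^k}{w}\mathfrak m_{k,j}+O_\prec\!\left(\frac{s^k\Lambda_k}{ws}\right),\qquad E_k(0)=0.$$

Stop at the first index that is not good. The quantity $s^k\Lambda_k=w^{(k-5)/4}s^{-(k+3)/4}$ is a negative power of $s$. Hence the remainders up to index $j$ sum to $O_\prec(s^k\Lambda_k)$, evaluated at $j$. Burkholder's inequality gives the same bound for the martingale part.

Therefore $\phi_k-\bar\phi_k\prec\Lambda_k$ up to and including the stopping index. Since $K\ge w^{3\epsilon_0}$, w.h.p. such an index is good. So w.h.p. no stopping occurs while $s_j\ge d$. ∎

### Two consequences

*Restarting the barrier.* Let $R'$ be deterministic with $\pm R'>0$, and put
$$h=\big(1-\langle R'\rangle+\langle M\rangle\big)^{-1},\qquad s'=\big(h^2\langle R'^2\rangle\big)^{-1}.$$
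Suppose that $h>0$, $s'\le C$, $h^4\langle R'^4\rangle\le Cs'^{-5}$ and $n/w\le s'-d$. Lemma 1 applies to $M_0=hR'$, for which $g_0=hg$. It gives
$$\pm\big(R'^{-1}+hn/w-W_n/g\big)>0\quad\text{w.h.p.} \tag{10}$$
From now on $s\ge w^{-1/3+\epsilon}$ and $0<\epsilon_0<\epsilon$, so that $d/s\to0$.

*Update coefficients.* For the process started at $M$, Lemma 1, (7) and (8) give
$$\gamma-1\prec sK^{-1/2},\qquad sq_2-1\prec K^{-1/2}. \tag{11}$$

### Proof of Lemma 2

Take $R'=(M^{-1}-a)^{-1}$ with $a=\pm c's$, where $c'>0$ is a small constant. Since $\|M\|\le C$ and $\langle M^2\rangle=1$, we have $h=1+a+O(a^2)$ and $s'=1+O(a)\ge1-s/2$. So (10) applies with $n=j$ and gives, w.h.p.,
$$\pm R_j^{-1}>\pm\big(a-(1-s)(h-1)\big)=|a|s+O(a^2)\ge c's^2/2.$$
This proves the norm bound. Together with $\langle R^2\rangle\le2/s$, it implies
$$|\langle R^l\rangle|\le Cs^{3-2l}\ \ (l\ge2),\qquad\|R^l\|_F/w\le Cs^{3-2l}K^{-1/2}\ \ (l\ge1). \tag{12}$$
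From here on we set $R_j=0$ if it is undefined or if either of the two bounds leading to (12) fails. W.h.p. this changes nothing. The matrix $R_j$ is still a function of $W_j$, and (12) now holds surely.

For the diagonal, let $N_2=\tilde Ryy^\intercal\tilde R$ and $N_3=\tilde R^2yy^\intercal\tilde R$, so that $\mathbb E_jN_l=\tilde R^l/w$. The conditional $L^q$ norm of $(N_l)_{aa}$ is at most
$$C_q\big[(R^{2l-2})_{aa}(R^2)_{aa}\big]^{1/2}/w\le C_q(R^{2l})_{aa}^{1/2}/w.$$
Hence that of $|\operatorname{diag}N_l|$ is at most $C_qs^{3-2l}K^{-1/2}$.

By (8), the diagonal of $J_{j+1}-J_j$ equals the diagonal of
$$2s_{j+1}(\gamma N_3-\mathbb E_jN_3)+(\gamma+s_{j+1}\gamma^2q_2)N_2-2\mathbb E_jN_2,$$
up to a vector of norm $C(\|R^3\|_F+s\|R^4\|_F)/w^2\le C/(sK)$. By (11), it therefore equals
$$2\operatorname{diag}\big[s_{j+1}(N_3-\mathbb E_jN_3)+N_2-\mathbb E_jN_2\big]+O_\prec\big(1/(sK)\big).$$
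The remainders sum to $O_\prec(s^{-3})$. The martingale differences have $L^q$ norms $O(s^{-2}K^{-1/2})$, and the squares of these sum to $O(s^{-6})$. Burkholder's inequality in Hilbert space completes the proof. ∎

### Proof of Lemma 3

Assume $\|B\|_F=1$. Condition on $\mathcal F_j$, on the event that the estimates of Lemmas 1 and 2 hold at $j$. Let $|\vartheta|=c_0s^2$, with either sign allowed and $c_0$ a small constant. Put
$$a=sd/\beta,\qquad A=\vartheta B-a,\qquad R(x)=(R^{-1}-xA)^{-1}\quad(0\le x\le1).$$
Then $\|R\|\|A\|\le1/2$, so $0<\pm R(x)\le\pm2R$. By monotonicity of eigenvalues, $R(x)$ satisfies (12). In particular
$$|\vartheta\langle R(x)^lB\rangle|\le Cs^{5-2l}K^{-1/2}. \tag{13}$$
Note also that $K^{-1/3}=w^{-\epsilon_0}d/s$. We check the conditions of (10) for $R'=R(1)$.

The first derivative of $\langle R(x)\rangle$ at $0$ is $\vartheta\langle R^2B\rangle-a\langle R^2\rangle$. The second derivative is
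$$2\langle R(x)^2AR(x)A\rangle=O\big(a^2s^{-3}+|a|s^{-1}K^{-1/2}+\vartheta^2s^{-6}/w\big)=O(d^2/s).$$
Lemma 1 gives $\langle R\rangle-\langle M\rangle=O(d^2/s)$ and $a\langle R^2\rangle=a/s+O(d^2/s)$. Therefore
$$h=1+\vartheta\langle R^2B\rangle-a/s+O(d^2/s)=1-a/s+o(d). \tag{14}$$

Next, $\frac d{dx}\langle R(x)^l\rangle=l\langle R(x)^{l+1}A\rangle$. For $l=3$, the bounds (12) and (13) and Lemma 1 show that $s^3\langle R(x)^3\rangle=\beta-s+o(1)$. For $l=2$ they then give
$$s\langle R'^2\rangle=1-2a(\beta-s)/s^2+o(d/s).$$
Combining this with (14),
$$s/s'=1-2a\beta/s^2+o(d/s)=1-2d/s+o(d/s).$$
Thus $s+d\le s'\le2s$. The fourth-moment condition follows from (12).

Apply (10) to the $n=sw$ samples $y_{j+1},\dots,y_w$, which are independent of $\mathcal F_j$. Since $M^{-1}+1=(\omega\Sigma)^{-1}$,
$$R^{-1}+s-(W_w-W_j)/g=g^{-1}\Sigma^{-1/2}(\mu-S)\Sigma^{-1/2}=:H.$$
By (14), $a+s(h-1)=\vartheta s\langle R^2B\rangle+O(d^2)$. So w.h.p., for both signs of $\vartheta$,
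$$\pm\Big(H-\vartheta\big(B-s\langle R^2B\rangle\big)\Big)\ge-Cd^2 .$$
Take the trace against $\tilde P\ge0$. We have $\operatorname{tr}\tilde P\le C$ and $\operatorname{tr}(\tilde PH)=(\mu-\operatorname{tr}PS)/g\prec w^{-2/3}$. Hence w.h.p.
$$\big|\operatorname{tr}(\tilde PB)-s\langle R^2B\rangle\operatorname{tr}\tilde P\big|\le Cd^2/s^2=Cw^{2\epsilon_0}K^{-2/3}.$$
Since $\epsilon_0$ can be arbitrarily small, the lemma follows. ∎

### Proof of Theorem 1

Let $m=w-\delta$, so that $s_m=\delta/w$ and $K_m=\ell^3$. Given their $m$ shared samples, the two window matrices are independent and identically distributed. Thus for square-integrable functions $G_1,G_2$,
$$\operatorname{Cov}\big(G_1(\widehat\Sigma_t),G_2(\widehat\Sigma_{t+\delta})\big)=\operatorname{Cov}\big(\mathbb E_mG_1(S),\mathbb E_mG_2(S)\big). \tag{15}$$
For $f$ as in (b), put $\tilde f(x)=w^{-2/3}f(w^{2/3}(x-\mu))$. Define the martingale differences
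$$Q_j=\frac{\xi_j^\intercal J_{j-1}\xi_j-\operatorname{tr}J_{j-1}}{\omega w^2}.$$
Steps 1–3 prove
$$\Big\|\mathbb E_m\tilde f(Z)-\mathbb E\tilde f(Z)-\mathbb E\tilde f'(Z)\sum_{j\le m}Q_j\Big\|_{L^2}\prec\delta^{-1}\ell^{-1/2}. \tag{16}$$

*Step 1: smoothing.* Let $\eta=w^{-7/6}$ and
$$F=\pm\eta\log\operatorname{tr}e^{\pm S/\eta},\qquad P=\nabla_SF=e^{\pm S/\eta}/\operatorname{tr}e^{\pm S/\eta}.$$
Both $F$ and $\operatorname{tr}(PS)$ are within $\eta\log p$ of $Z$. So Lemma 3 applies to $P$, by (F2). Since $\eta\le\delta^{-1}\ell^{-1/2}$ and $w^{2/3}\eta\le\ell^{-1/2}$, it suffices to prove (16) with $F$ in place of $Z$. Here we use $\|\sum_{j\le m}Q_j\|_{L^2}\le C/\delta$, which follows from (F1) and (12).

Add $r$ to the coordinate $\xi_{ja}$. We claim that
$$\sup_{|r|\le w^{1/10}}|\partial_r^3\tilde f(F)|\prec w^{-13/6}. \tag{17}$$
We give the argument for the upper sign; for the lower sign, replace $S$ by $-S$.

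The perturbed matrix is $S(r)=S+UL(r)U^\intercal$, where $U$ has the two columns $\Sigma^{1/2}e_a$ and $x_j/\sqrt w$. The $2\times2$ matrix $L$ is quadratic in $r$, with $L=O(w^{-2/5})$, $L'=O(w^{-1/2})$ and $L''=O(w^{-1})$. By Woodbury's formula, the bound (F3) persists for $\mathcal G(z)=U^\intercal(z-S(r))^{-1}U$.

Fix $r$ and let $\lambda=\lambda_{\max}(S(r))$, which is $\mu+o(1)$ w.h.p. Consider the spectral measures of $S(r)$ in the two columns of $U$. Taking imaginary parts of $\mathcal G(\lambda+i\eta')$ shows that they give mass $O_\prec(\eta'+1/w)$ to $[\lambda-\eta',\lambda]$, for all $\eta'>0$.

Let $\Gamma$ be the contour formed by the two rays from $\lambda+\eta$ at angles $3\pi/4$ and $-3\pi/4$. An eigenvalue $\lambda_i$ lies at distance $(\eta+\lambda-\lambda_i)/\sqrt2$ from $\Gamma$. A dyadic decomposition and Cauchy–Schwarz therefore give $\|\mathcal G\|\prec(w\eta)^{-1}=w^{1/6}$ on $\Gamma$.

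Holding $\lambda$ fixed, put $\mathcal Z=\operatorname{tr}e^{(S(r)-\lambda)/\eta}$. Then $\mathcal Z\ge1$ at the given $r$, and
$$\partial_r\mathcal Z=\frac1{2\pi i\eta}\int_\Gamma e^{(z-\lambda)/\eta}\operatorname{tr}(\mathcal GL')\,dz,\qquad\partial_r\mathcal G=\mathcal GL'\mathcal G.$$
It follows that $\partial_r^k\mathcal Z\prec w^{-k/3}$, and hence $\partial_r^kF\prec\eta w^{-k/3}$, for $k=1,2,3$. Since $w^{2/3}\eta\le1$, the chain rule gives (17).

*Step 2: the gradient.* Let $1\le j\le m$, and put
$$\Psi_j=\mathbb E_j\tilde f(F),\qquad\nu=\tilde f'(F),\qquad\nu_j=\mathbb E_j\nu .$$
Then $\nu$ is bounded, and $\nabla_{\xi_j}\Psi_j=\frac2w\mathbb E_j[\nu\tilde P]\,\xi_j$.

Apply Lemma 3 at index $0$ with $B=\Sigma^{-1}$. Since $\langle M^2\Sigma^{-1}\rangle=\omega g$, we get $\operatorname{tr}\tilde P=(\omega g)^{-1}+O_\prec(w^{-1/6})$. By (12) and $w^{-1/6}K^{-1/2}\le K^{-2/3}$, we may therefore replace $\operatorname{tr}\tilde P$ by $(\omega g)^{-1}$ in Lemma 3. Set
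$$D_j=\mathbb E_j\Big[\nu\Big(\tilde P-\frac{s_jR_j^2}{\omega gw}\Big)\Big].$$
Use Lemma 3 with $B=D_j/\|D_j\|_F$, multiply by $\nu$ and apply $\mathbb E_j$. This gives $\|D_j\|_F\prec K^{-2/3}$.

The matrix $D_j$ is a symmetric function of $\xi_1,\dots,\xi_j$. Also $\|W_j\|\le\|W_w\|\prec1$, by (F2) for $\Sigma=I$. By exchangeability,
$$\mathbb E|D_j\xi_j|^2=\frac wj\,\mathbb E\operatorname{tr}(D_j^2W_j)\prec\frac wjK^{-4/3}.$$

Now apply (8) to the step from $j-1$ to $j$. Since $1+\gamma q_1=g\gamma$, we have
$$R_j^2\xi_j=g\gamma(\tilde R^2+\gamma q_2\tilde R)\xi_j .$$
By (F1) and (12), the vectors $s\tilde R^2\xi_j$ and $\tilde R\xi_j$ have norm $O_\prec(wK^{-1/2})$. With (11) and $\|R\|/w\le C/K$, we obtain
$$\big|s_jR_j^2\xi_j/g-J_{j-1}\xi_j\big|\prec w/K.$$
Hence, for any bounded constant $\bar\nu$, the function $\Phi_j=\Psi_j-\bar\nu Q_j$ satisfies
$$w^2\,\mathbb E|\nabla_{\xi_j}\Phi_j|^2\prec\frac wjK_j^{-4/3}+K_j^{-1}\mathbb E(\nu_j-\bar\nu)^2. \tag{18}$$

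*Step 3: from gradients to variances.* The coordinates may be discrete, so we use the trapezoid rule in place of a Poincaré inequality. For a smooth function $\varphi$ of one variable,
$$|\varphi(x)-\varphi(x')|\le\tfrac12|x-x'|\big(|\varphi'(x)|+|\varphi'(x')|\big)+|x-x'|^3\sup_{[x,x']}|\varphi'''|.$$
Insert this into the Efron–Stein inequality for the coordinates of $\xi_j$. The coordinates are $O_\prec(1)$, and the third derivatives of $Q_j$ vanish. So (17) gives
$$\mathbb E(\Psi_j-\Psi_{j-1}-\bar\nu Q_j)^2=\mathbb E\operatorname{Var}(\Phi_j\mid\mathcal F_{j-1})\prec\mathbb E|\nabla_{\xi_j}\Phi_j|^2+pw^{-13/3}.$$
The last term is at most $Cw^{-2}K_j^{-4/3}$. Moreover,
$$w^{-2}\sum_{j\le m}K_j^{-1}\le C\delta^{-2},\qquad w^{-2}\sum_{j\le m}\frac wjK_j^{-4/3}\prec\delta^{-2}\ell^{-1}.$$
By (18) and the orthogonality of martingale differences,
$$\mathbb E\Big(\Psi_m-\Psi_0-\bar\nu\sum_{j\le m}Q_j\Big)^2\prec\delta^{-2}\Big(\ell^{-1}+\mathbb E(\nu_m-\bar\nu)^2\Big). \tag{19}$$

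So far we have used only three bounded derivatives of $f$. Taking $\bar\nu=0$ in (19) gives $\operatorname{Var}\Psi_m\prec\delta^{-2}$. Applied to $f'$ in place of $f$, this gives $\operatorname{Var}\nu_m\prec w^{4/3}\delta^{-2}=\ell^{-2}$. Now take $\bar\nu=\mathbb E\nu$ in (19). This proves (16).

*Step 4: the variance of the martingale.* Lemmas 1 and 2 give
$$\langle J_j^2\rangle=s^2\langle R^4\rangle+2s\langle R^3\rangle+\langle R^2\rangle=\frac{2\beta^2}{s^3}+\frac{\alpha-2\beta^2}{s^2}+O_\prec(s^{-3}K^{-1/4}),$$
$$\frac1w|\operatorname{diag}J_j|^2=\chi+O_\prec(s^{-3}K^{-1/2}).$$
By the variance formula in (F1),
$$\sum_{j\le m}\mathbb E_{j-1}Q_j^2=\frac1{\omega^2w^2}\int_{1-\rho}^1\left[\frac{4\beta^2}{s^3}+\frac{2\alpha-4\beta^2}{s^2}+\kappa\chi\right]ds+O_\prec(\delta^{-2}\ell^{-3/4}). \tag{20}$$
The main term equals $V(\rho)/w^2$, which is $O(\delta^{-2})$.

Part (b) follows from (15), (16), (20) and the Cauchy–Schwarz inequality. Part (a) is the case $f_1(x)=f_2(x)=x$.

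For (c), note that $V(\rho)/w^2$ is of exact order $\delta^{-2}$ when $\rho\ge\epsilon$. By (F1) and (12),
$$\sum_{j\le m}\mathbb EQ_j^4\le C\sum_{j\le m}w^{-4}K_j^{-2}\le C\delta^{-5}=o(\delta^{-4}).$$
This bound and (20) are the hypotheses of the martingale central limit theorem for $\sum_{j\le m}Q_j$. Then (16) gives (c). ∎

### Proof of Theorem 2

Let $v=v_w$, $m=w-\delta$ and $s=1-\rho$. By conditional independence of the two windows,
$$\mathbb E(v_t^\intercal v_{t+\delta})^2=\mathbb E\big\|\mathbb E_m[vv^\intercal]\big\|_F^2 .$$
Apply Lemma 3 with $P=u_wu_w^\intercal$ and divide by $\operatorname{tr}\tilde P\ge c$. For symmetric $\mathcal F_m$-measurable $B$ this gives
$$v^\intercal Bv-s\langle R_m^2B\rangle\prec\ell^{-2}\|B\|_F.$$
Choose $B$ to be $\mathbb E_m[vv^\intercal]-sR_m^2/w$, normalized in Frobenius norm, and apply $\mathbb E_m$. We obtain
$$\big\|\mathbb E_m[vv^\intercal]-sR_m^2/w\big\|_F\prec\ell^{-2}.$$
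By Lemma 1,
$$\|sR_m^2/w\|_F^2=\ell^{-3}\big[2\beta^2+\beta_1s+s^2+O_\prec(\ell^{-3/4})\big].$$
The cross term is $O_\prec(\ell^{-7/2})$. Substituting $\beta_1=\langle M^4\rangle-2\beta^2-1$ and taking expectations completes the proof. ∎
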